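\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\Bias{\operatorname{Bias}}
\def\Var{\operatorname{Var}}
\def\MAD{\operatorname{MAD}}
\def\tr{\operatorname{tr}}
\def\Im{\operatorname{Im}}
\def\Rb{{\mathbb R}}
\def\Cb{{\mathbb C}}
\def\Bc{{\mathcal B}}
\def\Jc{{\mathcal J}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\om{\omega}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Exponential bounds for the trade-off between bias and mean absolute deviation in overparametrized sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Overparametrization is often thought to relax the trade-off between bias and stochastic error. We show that in sparse linear regression it creates an exponential trade-off. Consider $n$ observations with standard Gaussian noise, $d>n$ coefficients of which at most $s$ are non-zero, and any fixed design whose columns have norm at most one. Errors are measured in the Euclidean norm and in the worst case. If $s/B^2\gg \log d$ and $d/n$ stays bounded away from one, then every estimator with bias at most $B$ has mean absolute deviation at least $\exp\{(1-o(1))(1-n/d)s/(2B^2)\}$. If moreover $n\geq s\to\infty$ and $d/s\gg (n/s)^{2k-1}$, the exponent can be multiplied by $\kappa_k^2$, where $1=\kappa_1<\kappa_2<\dots$ are the values of an extremal problem for entire functions. These exponents are attained, also for the standard deviation, for typical realizations of a Gaussian design, provided that $s\leq n^{1-\epsilon}$, that $s/B^2$ is at most a small power of $n$, and that $\log(d/s)/\log(n/s)$ has a finite limit different from $3,5,7,\dots$ At each of these odd integers the optimal constant jumps.
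\end{abstract}

\end{frontmatter}

\section{Motivation}

The good performance of methods that fit more parameters than there are observations has led to doubts about the bias-variance trade-off \citep{Belkin,Neal}. In response, \cite{DSa,DSb} proved lower bounds on the variance and on the mean absolute deviation (MAD) that apply to all estimators with small bias. These bounds show that a trade-off persists whichever method is used. They do not tell us what happens to the trade-off when the number of parameters in the model passes the sample size. We address this question for sparse linear regression.

We observe
\begin{equation}\label{eq.model}
Y=X\theta+\eps,\qquad \eps\sim\mathcal N(0,I_n),
\end{equation}
where $X$ is a known $n\times d$ matrix with columns $X_1,\dots,X_d$. The parameter space $\Theta(s)$, $1\leq s\leq d$, consists of the vectors in $\Rb^d$ with at most $s$ non-zero entries. The design is fixed. If it has been drawn at random, all expectations are conditional on it. With $\|\cdot\|$ the Euclidean norm, set
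\begin{gather*}
\Bias(\wh\theta)=\sup_{\theta\in\Theta(s)}\big\|E_\theta[\wh\theta]-\theta\big\|,\\
\MAD(\wh\theta)=\sup_{\theta\in\Theta(s)}E_\theta\big\|\wh\theta-E_\theta[\wh\theta]\big\|,\qquad
\Var(\wh\theta)=\sup_{\theta\in\Theta(s)}E_\theta\big\|\wh\theta-E_\theta[\wh\theta]\big\|^2 .
\end{gather*}
Let $\MAD^*(B)$ and $\Var^*(B)$ be the infima of the last two quantities over all estimators with $\Bias(\wh\theta)\leq B$, where $\inf\emptyset=\infty$. Since $\MAD^*(B)^2\leq \Var^*(B)$, we prove lower bounds for the MAD and upper bounds for the variance. The columns will have norm about one. On this scale, $\sqrt s$ is the stochastic error of an oracle that knows the support of $\theta$ in a well-conditioned design.

If $X$ has rank $d$, least squares is unbiased and $\Var^*(B)$ stays bounded as $B\to 0$. For $d>n$ we find instead
\begin{equation}\label{eq.informal}
2\log\MAD^*(B)\ \sim\ \log\Var^*(B)\ \sim\ \kappa_k^2\,\Big(1-\frac nd\Big)\frac{s}{B^2}.
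\end{equation}
Here $1=\kappa_1<\kappa_2<\dots$ are universal constants, and $k$ is determined by
\[
2k-1\leq\gamma<2k+1,\qquad \gamma=\lim\frac{\log(d/s)}{\log(n/s)}.
\]
Theorem \ref{thm.main} proves \eqref{eq.informal} for typical Gaussian designs if $\liminf d/n>1$, $s\leq n^{1-\epsilon}$, $\gamma\notin\{3,5,\dots\}$ and $\log n\ll s/B^2\leq n^c$ for a small $c>0$. For $\gamma>3$ we also need $s\to\infty$. The lower bounds are universal. They hold for every design with columns of norm at most one and need no incoherence condition (Theorems \ref{thm.lb1} and \ref{thm.lb2}).

Thus, making the bias negligible compared with the oracle error has an exponential price as soon as $d$ exceeds $n$ by a fixed factor. The price rises again whenever $d/s$ passes a further odd power of $n/s$.

\section{Summary of previous work on the trade-off under sparsity}

For linear functionals in Gaussian models, the bias-variance trade-off was characterized by \cite{Low}. The result closest to ours is in \cite{DSa}, which treats the sparse sequence model and sparse regression under a mutual coherence condition. For $s\lesssim\sqrt d$, a squared bias below $b\,s\log(d/s^2)$, with $b$ a small constant, is shown there to force a variance at $\theta=0$ of order at least $d(s^2/d)^{4b}$, up to a logarithmic factor. This bound never exceeds $d$, the variance of the unbiased estimator in the sequence model. It therefore does not separate $d>n$ from $d\leq n$. Our bounds concern smaller values of $B$ and the worst case over $\theta$, and they begin at the level $d$.

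For the MAD, \cite{DSb} prove the two-point inequality
\begin{equation}\label{eq.twopoint}
\tfrac15\big(1-H^2(P,P')\big)^2|u-u'|\leq E_P|T-u|\vee E_{P'}|T-u'|,
\end{equation}
where $T$ is a real random variable, $u,u'\in\Rb$ and $H$ is the Hellinger distance. They apply it to pointwise estimation in white noise. A lower bound obtained from \eqref{eq.twopoint} is at most the distance between the two centers. To get exponential growth, we compare expectations at complex parameter values and use many parameters at once.

Qualitative impossibility results are known. \cite{BE} use a constrained Cram\'er-Rao bound to show that unbiased estimators with finite variance do not exist in the underdetermined sparse model. The rank obstruction behind their result is also our starting point. \cite{DoSe} show that, when there is no unbiased estimator, a vanishing bias leads to a diverging variance; see also \cite{LB}. These works give no rate for \eqref{eq.model}.

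Several of our tools are classical. Lemma \ref{lem.riesz} is the interpolation formula of \cite{Riesz} with a remainder term. Estimating a trigonometric approximation without bias, and obtaining priors from the dual of an approximation problem, are ideas from the estimation of non-smooth functionals \citep{LNS,CL}; see \cite{PW} for a general account of the duality. Our estimator uses the de-biasing step of \cite{ZZ}, \cite{vdG} and \cite{JM}, and the standard device of splitting a Gaussian observation into two independent ones.

\section{Inequalities for the bias-MAD trade-off in the linear model}\label{sec.ineq}

In this section $d>n$ and $\|X_j\|\leq 1$ for all $j$. We fix an estimator with $\Bias(\wh\theta)\leq B$ and $D:=\MAD(\wh\theta)<\infty$, and write
\[
M(\theta)=E_\theta[\wh\theta],\qquad b(\theta)=M(\theta)-\theta,\qquad A=D+B+1 .
\]
Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace of $\Rb^d$ that contains the rows of $X$. Put $Q=I_d-\Pi$ and $\rho=1-n/d$, so that $X\Pi=X$ and $\tr Q=\rho d$. The standard basis is $e_1,\dots,e_d$, and $\langle u,v\rangle=\sum_j u_jv_j$ is bilinear also for complex vectors. For a signed measure $\mu$, we write $|\mu|$ for its variation and $\|\mu\|=|\mu|(\Rb)$. We call $\mu$ odd if $\mu(-E)=-\mu(E)$ for all Borel sets $E$.

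The first lemma bounds the change of expectation in complex directions by the MAD.

\begin{lemma}\label{lem.change}
The map $M$ extends to an entire function on $\Cb^d$ with $M(z)=M(\Pi z)$. For $\theta\in\Theta(s)$ and $y\in\Rb^d$,
\begin{equation}\label{eq.change1}
\|b(\theta+iy)\|\leq A\,e^{\|y\|_1^2/2}.
\end{equation}
If $\theta$ has at most $s-1$ non-zero entries and $z=t+iy\in\Cb$, then
\begin{equation}\label{eq.change2}
\Big|\frac1d\sum_{j=1}^d\big\langle Qe_j,M(\theta+ze_j)-M(\theta)\big\rangle\Big|\leq \frac{D+B+|t|}{\sqrt d}\,e^{|z|^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
The set of $\theta\in\Rb^d$ with $E_0[\|\wh\theta\|e^{\langle X\theta,Y\rangle}]<\infty$ is convex and contains $\Theta(s)$, so it equals $\Rb^d$. Hence $M(z)=E_0[\wh\theta\exp(\langle Xz,Y\rangle-\langle Xz,Xz\rangle/2)]$ is entire. It depends on $z$ only through $Xz=X\Pi z$.

Fix $\theta$ and set $V=\wh\theta-M(\theta)$ and $\Lambda(z)=\exp(\langle Xz,Y-X\theta\rangle-\langle Xz,Xz\rangle/2)$. Because $E_\theta[\Lambda(z)]=1$,
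\[
M(\theta+z)-M(\theta)=E_\theta[V\Lambda(z)],\qquad z\in\Cb^d .
\]
Now $|\Lambda(iy)|=e^{\|Xy\|^2/2}\leq e^{\|y\|_1^2/2}$, so $\|b(\theta+iy)\|\leq B+\|y\|_1+De^{\|y\|_1^2/2}$. This gives \eqref{eq.change1}.

For scalar $z=t+iy$, we have $|\Lambda(ze_j)|^2=e^{|z|^2\|X_j\|^2}\Lambda(2te_j)$. Since $\theta+2te_j\in\Theta(s)$,
\[
E_\theta\big[\|V\|\,|\Lambda(ze_j)|^2\big]\leq e^{|z|^2}E_{\theta+2te_j}\|V\|\leq e^{|z|^2}(D+2B+2|t|).
\]
Two applications of the Cauchy-Schwarz inequality yield
\begin{align*}
\Big|\sum_jE_\theta\big[(QV)_j\Lambda(ze_j)\big]\Big|
&\leq E_\theta\Big[\|V\|\Big(\sum_j|\Lambda(ze_j)|^2\Big)^{1/2}\Big]\\
&\leq \sqrt{D}\,\sqrt{d\,e^{|z|^2}(D+2B+2|t|)} .
\end{align*}
The inequality between the geometric and the arithmetic mean gives \eqref{eq.change2}.
\end{proof}

The next lemma recovers a derivative from function values. For $\om>0$ define
\[
\mu_\om=\sum_{l\in\mathbb Z}\frac{(-1)^l}{\pi^2(l+1/2)^2}\,\delta_{(l+1/2)\pi/\om}.
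\]
This measure is odd and $\|\mu_\om\|=1$.

\begin{lemma}\label{lem.riesz}
Let $\om,y>0$. If $G$ is entire and bounded on the strip $|\Im z|\leq y$, then
\[
\Big|G'(0)-\om\int G\,d\mu_\om\Big|\leq\frac{\sup_{|\Im z|=y}|G(z)|}{y\sinh(\om y)} .
\]
\end{lemma}

\begin{proof}
The residues of $G(z)/(z^2\cos\om z)$ sum to $G'(0)-\om\int G\,d\mu_\om$. Integrate over the rectangle with corners $\pm m\pi/\om\pm iy$ and let the integer $m$ tend to infinity. On the vertical sides $|\cos\om z|\geq1$, so their contribution vanishes. On the horizontal sides use $|\cos\om z|\geq\sinh(\om y)$ and $\int(t^2+y^2)^{-1}dt=\pi/y$.
\end{proof}

The last lemma expresses that the $s$ active coordinates share one bias budget. Let $F$ be a probability measure on $\Rb$ and let $q\geq1$, $r\geq0$ be integers with $q+r\leq s$. Take independent variables $J_1,J_2,\dots$, uniform on $\{1,\dots,d\}$, and $\tau_1,\tau_2,\dots\sim F$. Put $\theta'=\sum_{l=q+1}^{q+r}\tau_le_{J_l}$. The law of $\theta'$ depends on $F$ and $r$, but not on $q$. For $v:\{1,\dots,d\}^q\to\Rb^d$ define
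\begin{equation}\label{eq.Phi}
\Phi_v(z_1,\dots,z_q)=E\Big\langle v(J_1,\dots,J_q),\,b\Big(\theta'+\sum_{l=1}^qz_le_{J_l}\Big)\Big\rangle .
\end{equation}
By \eqref{eq.change1}, $\Phi_v$ is entire and can be differentiated under the expectation. If $\|v\|\leq 1$ everywhere, then
\begin{equation}\label{eq.Phigrowth}
|\Phi_v(z)|\leq A\exp\Big(\frac12\Big(\sum_{l=1}^q|\Im z_l|\Big)^2\Big).
\end{equation}

\begin{lemma}\label{lem.share}
If $\mu$ is an odd signed measure with $\|\mu\|\leq1$ and $|\mu|\leq KF$, then
\[
\Big|\int\Phi_v\,d\mu^{\otimes q}\Big|\leq B\,K^{q/2}\binom{q+r}{q}^{-1/2}\big(E\|v(J_1,\dots,J_q)\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The density $\chi=d\mu/dF$ satisfies $E[\chi(\tau_1)]=0$ and $E[\chi(\tau_1)^2]\leq K$. Let $\theta=\sum_{l=1}^{q+r}\tau_le_{J_l}$, which lies in $\Theta(s)$. For $S=\{l_1<\dots<l_q\}\subseteq\{1,\dots,q+r\}$ set
\[
W_S=v(J_{l_1},\dots,J_{l_q})\prod_{l\in S}\chi(\tau_l).
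\]
By exchangeability, $E\langle W_S,b(\theta)\rangle=\int\Phi_v\,d\mu^{\otimes q}$ for every $S$. Moreover, $E\langle W_S,W_{S'}\rangle=0$ for $S\neq S'$, and $E\|W_S\|^2\leq K^qE\|v\|^2$. Summing over $S$ gives
\[
\binom{q+r}{q}\Big|\int\Phi_v\,d\mu^{\otimes q}\Big|\leq B\,E\Big\|\sum_SW_S\Big\|\leq B\Big(\binom{q+r}{q}K^qE\|v\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{Application to arbitrary overparametrized designs}

Our first bound is non-asymptotic and applies as soon as $d>n$.

\begin{thm}\label{thm.lb1}
Consider model \eqref{eq.model} with $d>n$ and $\max_j\|X_j\|\leq1$. Let $B>0$, $\rho=1-n/d$ and $w=\sqrt{\rho s}/B$. If $w\geq5$, then
\[
\MAD^*(B)+B+1\ \geq\ \frac{\rho}{30}\max\Big\{\frac{e^{w^2/2}}{w},\ \sqrt d\,e^{w^2/8}\Big\}.
\]
\end{thm}

The first term in the maximum has the sharp exponent for moderate overparametrization. The second term matters for smaller $w$. To interpret the result, suppose that $\rho$ is bounded away from zero. An estimator whose MAD is $O(\sqrt d)$, as for least squares in a well-conditioned design with $d\leq n$, then has squared bias $\gtrsim s$. An estimator whose MAD is bounded by any fixed power of $d$ still has squared bias $\gtrsim s/\log d$.

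The mechanism is as follows. The expectation of an estimator is constant along the kernel of $X$. Hence the bias has derivative $-\rho$, on average, along the coordinate axes. A small function can have such a derivative only if it oscillates quickly, and Gaussian noise damps the frequency $\om$ by the factor $e^{-\om^2/2}$.

\begin{proof}[Proof of Theorem \ref{thm.lb1}]
Take an estimator as in Section \ref{sec.ineq} and let $0<\om<w$. In \eqref{eq.Phi} choose $F=|\mu_\om|$, $q=1$, $r=s-1$ and $v(j)=Qe_j$, and call the resulting function $G$. The Jacobian $M'$ of $M$ satisfies $M'=M'\Pi$, so $\tr(QM')=\tr(\Pi QM')=0$. Therefore
\[
G'(0)=\frac1dE\big[\tr\big(Q(M'(\theta')-I_d)\big)\big]=-\rho .
\]
Since $E\|Qe_{J_1}\|^2=\rho$, Lemma \ref{lem.share} gives
\begin{equation}\label{eq.small}
\Big|\int G\,d\mu\Big|\leq B\sqrt{\rho/s}=\frac\rho w\qquad\text{for all odd $\mu$ with }|\mu|\leq|\mu_\om| .
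\end{equation}
By Lemma \ref{lem.riesz} with $y=\om$ and by \eqref{eq.Phigrowth},
\[
\rho\Big(1-\frac\om w\Big)\leq\frac{Ae^{\om^2/2}}{\om\sinh(\om^2)} .
\]
Take $\om=w-1/w$. Then $1-\om/w=w^{-2}$, $\om\geq 3w/4$, $\om^2\geq w^2-2$ and $\sinh(\om^2)\geq0.49e^{\om^2}$. We obtain $A\geq\rho e^{w^2/2}/(8w)$.

For the second bound take $\om=0.9w$ and let $H(z)=(G(z)-G(0))e^{-z^2}$. Then $H'(0)=-\rho$. Applying \eqref{eq.small} to $e^{-t^2}\mu_\om(dt)$ shows that $|\int H\,d\mu_\om|\leq\rho/w$. Furthermore,
\[
G(z)-G(0)=E\big\langle Qe_{J_1},M(\theta'+ze_{J_1})-M(\theta')\big\rangle-\rho z .
\]
So \eqref{eq.change2} gives, for $z=t+iy$,
\[
|H(z)|\leq e^{y^2-t^2}\Big(\frac{D+B+|t|}{\sqrt d}e^{|z|^2/2}+\rho|z|\Big)\leq e^{3y^2/2}\Big(\frac A{\sqrt d}+\rho\Big).
\]
Lemma \ref{lem.riesz} with $y=0.3w$ now yields
\[
\frac{A}{\rho\sqrt d}+1\geq0.03\,w\,e^{-0.135w^2}\sinh(0.27w^2)\geq0.0147\,w\,e^{0.135w^2}.
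\]
For $w\geq5$ the right-hand side is at least $2$. Hence $A/(\rho\sqrt d)$ is at least half of it, which exceeds $e^{w^2/8}/30$.
\end{proof}

This proof uses only the first derivative of the bias. For larger $d$, higher derivatives are constrained as well. To describe the effect, let $\Bc$ be the space of odd entire functions $h$ that are real on $\Rb$ and satisfy $|h(z)|\leq Ce^{|\Im z|}$ for some $C$. With $\|h\|_\infty$ the supremum over $\Rb$, the Phragm\'en-Lindel\"of and Bernstein inequalities \citep[Chapters 6 and 11]{Boas} state that
\begin{equation}\label{eq.bern}
|h^{(m)}(z)|\leq\|h\|_\infty e^{|\Im z|},\qquad h\in\Bc,\ m\geq0,\ z\in\Cb .
\end{equation}
For $k\geq1$ define
\begin{equation}\label{eq.kappa}
\kappa_k=\inf\big\{\|h\|_\infty:\ h\in\Bc,\ h(t)=t+O(t^{2k+1})\text{ as }t\to0\big\}.
\end{equation}

\begin{lemma}\label{lem.kappa}
The infimum in \eqref{eq.kappa} is attained, $k/e\leq\kappa_k\leq\pi k$, and $1=\kappa_1<\kappa_2<\dots$ For each $k$ there are real numbers $c_1=1,c_2,\dots,c_k$ and an odd signed measure $\nu$ with $0<\|\nu\|\leq1/\kappa_k$ such that
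\begin{equation}\label{eq.dual}
\int h\,d\nu=\sum_{l=1}^kc_lh^{(2l-1)}(0)\qquad\text{for all }h\in\Bc .
\end{equation}
\end{lemma}

\begin{proof}
Let $m=2k-1$ and let $P_m$ be the Taylor polynomial of degree $m$ of $\arcsin$. Its coefficients are non-negative, so $mP_m(\sin(t/m))$ is admissible in \eqref{eq.kappa} and bounded by $m\pi/2$. By \eqref{eq.bern} and Montel's theorem, a minimizer $h$ exists. Taylor's formula and \eqref{eq.bern} give $t\leq\kappa_k(1+t^{2k+1}/(2k+1)!)$ for $t>0$, and $t=(2k+1)/e$ yields $\kappa_k\geq k/e$. The function $\sin$ and \eqref{eq.bern} show that $\kappa_1=1$.

Let $\Bc_0$ consist of the functions in $\Bc$ that vanish at $\pm\infty$, and put $Th=(h'(0),h'''(0),\dots,h^{(2k-1)}(0))$. For $h\in\Bc$ and $0<a<1$, the function $h_a(t)=h((1-a)t)\sin(at)/(at)$ lies in $\Bc_0$. As $a\to0$ it converges to $h$, locally uniformly on $\Cb$ and boundedly on $\Rb$. The finite-dimensional spaces $T\Bc_0$ and $T\Bc$ therefore coincide. On this space consider the seminorm $N(u)=\inf\{\|h\|_\infty:h\in\Bc_0,\,Th=u\}$, which is at least $\kappa_k$ at $u=(1,0,\dots,0)$. By the Hahn-Banach theorem there is $c\in\Rb^k$ with $c_1=1$ and $|\langle c,Th\rangle|\leq\|h\|_\infty/\kappa_k$ on $\Bc_0$. Extend this functional to $C_0(\Rb)$ with the same norm, represent it by a measure, and let $\nu$ be the odd part of that measure. Then \eqref{eq.dual} holds on $\Bc_0$. It extends to $\Bc$ by dominated convergence along $h_a$, and $c_1=1$ implies $\nu\neq0$.

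Clearly $\kappa_{k+1}\geq\kappa_k$. Suppose that equality holds. Let $h$ be a minimizer for $\kappa_{k+1}$ and let $\nu$ be the measure for $k$. Then $\int h\,d\nu=1\geq\|h\|_\infty\|\nu\|$, which forces $h\,d\nu=\kappa_k\,d|\nu|$. So $|\nu|$-almost every point is a maximum of $|h|$, and there $t\neq0$ and $h'(t)=0$. The function $g(t)=(h(t)-th'(t))/t^2$ belongs to $\Bc$ and is $O(t^{2k+1})$ at zero. By \eqref{eq.dual},
\[
0=\int g\,d\nu=\kappa_k\int t^{-2}\,d|\nu|(t)>0,
\]
a contradiction.
\end{proof}

\begin{thm}\label{thm.lb2}
Fix $k\geq1$. Consider a sequence of models \eqref{eq.model} with $\max_j\|X_j\|\leq1$, and a sequence of bias levels $B>0$, such that
\[
n\geq s\to\infty,\qquad \Big(\frac ns\Big)^{2k-1}=o\Big(\frac ds\Big),\qquad\frac{s}{B^2\log d}\to\infty .
\]
Then
\[
\log\MAD^*(B)\geq(1-o(1))\,\frac{\kappa_k^2\,s}{2B^2}.
\]
\end{thm}

\begin{proof}
The assumptions imply $n/d\to0$. Fix $\eta\in(0,1/2)$ and set $\om=(1-2\eta)\kappa_k\sqrt s/B$. It suffices to show that $\MAD^*(B)\geq e^{(1-\eta)\om^2/2}$ eventually. Suppose instead that, along a subsequence, there are estimators with bias at most $B$ and $D\leq e^{(1-\eta)\om^2/2}$. Since $\log d=o(\om^2)$ and eventually $B\leq\sqrt d$,
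\begin{equation}\label{eq.negl}
d^Ce^{C\om}Ae^{-\om^2/2}\to0\qquad\text{for every fixed }C .
\end{equation}

Take $\nu$ from Lemma \ref{lem.kappa} and let $\nu_\om$ be the image of $\nu/\|\nu\|$ under $t\mapsto t/\om$. Throughout the proof we use \eqref{eq.Phi} with
\[
F=(1-\eta)|\nu_\om|+\eta|\mu_\om|,\qquad r=s-2k+1 .
\]
Let $\Jc=\{j:\Pi_{jj}\leq n/(\eta d)\}$. As $\tr\Pi=n$, we have $|\Jc|\geq(1-\eta)d$. Denote by $G$ the function \eqref{eq.Phi} for $q=1$ and $v(j)=\mathbf 1(j\in\Jc)e_j$, that is,
\[
G(z)=\frac1d\sum_{j\in\Jc}E\big[b_j(\theta'+ze_j)\big].
\]

\emph{Step 1: the derivatives of $G$ at zero.} For $1\leq q\leq2k-1$ put
\[
v_q(a_1,\dots,a_q)=\sum_{j\in\Jc}\Pi_{a_1j}\cdots\Pi_{a_qj}\,e_j,\qquad\Phi_q=\Phi_{v_q}.
\]
Since $\sum_a\Pi_{aj}^2=\Pi_{jj}\leq1$ and $\Pi$ is symmetric, we have $\|v_q\|\leq1$ and
\[
E\|v_q(J_1,\dots,J_q)\|^2=d^{-q}\sum_{j\in\Jc}\Pi_{jj}^q\leq d^{1-q}\Big(\frac n{\eta d}\Big)^q .
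\]
Write $\partial_l$ for the derivative with respect to $z_l$ at zero, and $\nabla_u$ for the derivative in direction $u\in\Rb^d$. Then
\[
\partial_1\cdots\partial_q\Phi_q=d^{-q}\sum_{j\in\Jc}E\big[\nabla_{\Pi e_j}^qb_j(\theta')\big].
\]
The identity $M(z)=M(\Pi z)$ gives $\nabla^q_{\Pi e_j}M=\nabla^q_{e_j}M$. Hence
\begin{equation}\label{eq.Gq}
G^{(q)}(0)=d^{q-1}\partial_1\cdots\partial_q\Phi_q-\frac{\mathbf 1(q=1)}d\sum_{j\in\Jc}(1-\Pi_{jj}).
\end{equation}

Let $R_l$ denote integration of $z_l$ against $\om\mu_\om$, and telescope:
\[
\partial_1\cdots\partial_q-R_1\cdots R_q=\sum_{l=1}^qR_1\cdots R_{l-1}(\partial_l-R_l)\partial_{l+1}\cdots\partial_q .
\]
For real $z_1,\dots,z_{l-1}$, Cauchy's estimate on unit circles and \eqref{eq.Phigrowth} bound $|\partial_{l+1}\cdots\partial_q\Phi_q|$ by $Ae^{(|\Im z_l|+q)^2/2}$. Lemma \ref{lem.riesz} with $y=\om$ and \eqref{eq.negl} thus give
\[
d^{q-1}\Big|\partial_1\cdots\partial_q\Phi_q-\om^q\int\Phi_q\,d\mu_\om^{\otimes q}\Big|\leq d^{q-1}\frac{q\,\om^{q-1}Ae^{(\om+q)^2/2}}{\om\sinh(\om^2)}\to0 .
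\]
By Lemma \ref{lem.share} with $K=1/\eta$, and because $\om B\leq\kappa_k\sqrt s$ and $\binom{q+r}q\asymp s^q$,
\[
d^{q-1}\om^q\Big|\int\Phi_q\,d\mu_\om^{\otimes q}\Big|\leq\frac{\om^qB\,n^{q/2}}{\eta^q\sqrt d}\binom{q+r}q^{-1/2}\lesssim\om^{q-1}\Big(\frac sd\Big(\frac ns\Big)^q\Big)^{1/2}=o(\om^{q-1}).
\]
Inserting both estimates into \eqref{eq.Gq}, we find
\begin{equation}\label{eq.jet}
G'(0)=-\frac{|\Jc|}d+o(1),\qquad G^{(q)}(0)=o(\om^{q-1})\quad\text{for }2\leq q\leq2k-1 .
\end{equation}

\emph{Step 2: comparison with the extremal problem.} Let $H(z)=\om G(z/\om)e^{-z^2/(2\om^4)}$ and
\[
L(H)=\int H\,d\nu-\sum_{l=1}^kc_lH^{(2l-1)}(0).
\]
By \eqref{eq.Phigrowth}, $|H(x+iy)|\leq\om A\exp\{y^2/(2\om^2)+(y^2-x^2)/(2\om^4)\}$. Moving the line of integration to $\Im z=-\om^2\xi$ shows that $\wh H(\xi)=(2\pi)^{-1}\int H(x)e^{-i\xi x}dx$ satisfies
\[
|\wh H(\xi)|\leq\om^3Ae^{-(\om^2-1)\xi^2/2}.
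\]
The functional $L$ vanishes on bounded even entire functions restricted to $\Rb$, such as $\cos(\xi\,\cdot)$. By \eqref{eq.dual} it vanishes on $\sin(\xi\,\cdot)$ for $|\xi|\leq1$. For $|\xi|>1$ we have $|L(e^{i\xi\cdot})|\leq C_k|\xi|^{2k-1}$. Fourier inversion and \eqref{eq.negl} give $|L(H)|\lesssim\om^3Ae^{-\om^2/2}\to0$.

The odd derivatives of $H$ at zero involve only odd derivatives of $G$. So \eqref{eq.jet} implies $H'(0)=-|\Jc|/d+o(1)$ and $H^{(2l-1)}(0)=o(1)$ for $2\leq l\leq k$. Consequently,
\[
\Big|\int H\,d\nu\Big|\geq1-\eta-o(1).
\]
On the other hand, Lemma \ref{lem.share} with $\mu(dt)=e^{-t^2/(2\om^2)}\nu_\om(dt)$ and $K=1/(1-\eta)$ shows that
\[
\Big|\int H\,d\nu\Big|\leq\frac{\|\nu\|\,\om B}{\sqrt{(1-\eta)(r+1)}}\leq\frac{1-2\eta}{\sqrt{1-\eta}}+o(1).
\]
These two bounds contradict $(1-\eta)^{3/2}>1-2\eta$.
\end{proof}

\section{Matching upper bounds for Gaussian designs}

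We now show that the universal lower bounds give the optimal trade-off for typical designs.

\begin{thm}\label{thm.main}
Let $X$ have independent $\mathcal N(0,1/n)$ entries, and define $\MAD^*$ and $\Var^*$ conditionally on $X$. As $n\to\infty$, suppose that $s\leq n^{1-\epsilon}$ for some $\epsilon>0$, that $\liminf d/n>1$, and that
\[
\frac{\log(d/s)}{\log(n/s)}\to\gamma\in[1,\infty)\setminus\{3,5,7,\dots\}.
\]
If $\gamma>3$, suppose also that $s\to\infty$. Let $k$ be the integer with $2k-1\leq\gamma<2k+1$, and fix $0<c<\epsilon(1-\gamma/(2k+1))$. Then the following holds on a set of designs whose probability tends to one.
\begin{enumerate}
\item[(i)] There are positive constants $C_0,C_1,C_2$ such that, for all $B$ with $C_0\leq s/B^2\leq n^c$,
\[
d\,e^{C_1s/B^2}\leq\MAD^*(B)^2\leq\Var^*(B)\leq d\,e^{C_2s/B^2}.
\]
\item[(ii)] If $s/(B^2\log n)\to\infty$ and $s/B^2\leq n^c$, then both $\MAD^*(B)^2$ and $\Var^*(B)$ are of the form
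\[
\exp\Big\{(1+o(1))\,\kappa_k^2\Big(1-\frac nd\Big)\frac s{B^2}\Big\}.
\]
\end{enumerate}
\end{thm}

In part (ii), passing from the standard deviation to the MAD gains nothing, not even in the constant of the exponent. The coordinatewise MAD $\sum_jE_\theta|\wh\theta_j-E_\theta[\wh\theta_j]|$ differs from the Euclidean one by a factor of at most $\sqrt d$, so (ii) holds for it as well.

The optimal estimator starts from the minimum norm interpolator $X^+Y$, where $X^+$ is the Moore-Penrose inverse. The bias of this interpolator is minus the projection of $\theta$ onto the kernel of $X$; see \cite{HMRT} for its role in double descent. We add an estimate of the missing component. For $k=1$, this estimate targets the sparse vector with entries $\theta_j-\sin(\om\theta_j)/\om$. These entries are within $1/\om$ of $\theta_j$ and are flat at $\theta_j=0$. The flatness prevents correlations between the columns from creating much bias in the many inactive coordinates.

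From now on $\Pi=X^+X$ and $Q=I_d-\Pi$. Let $X_S$ be the submatrix with columns in $S$, write $\|\cdot\|_F$ for the Frobenius norm, and set
\[
\delta=\max_{|S|\leq3s}\big\|X_S^\top X_S-I_{|S|}\big\|_{\mathrm{op}},\qquad\rho_s=\max_{u\in\Theta(s),\,\|u\|=1}\|Qu\|^2 .
\]

\begin{prop}\label{prop.ub}
Let $d\geq2$, $k\geq1$, $\om\geq1$ and $0<a\leq1$. Suppose that $\delta\leq1/2$ and $\zeta:=\delta\om\sqrt{\log d}/a\leq1$. Then there is an estimator with
\begin{align*}
\Bias(\wh\theta)&\leq\frac{\sqrt s}\om\Big(\kappa_k\sqrt{\rho_s}+C\zeta+C\sqrt{d/s}\;\zeta^{2k+1}\Big),\\
\Var(\wh\theta)&\leq\|X^+\|_F^2+Cd\,e^{(1+a^2)(1+\delta)\om^2},
\end{align*}
where $C$ depends only on $k$.
\end{prop}

\begin{proof}
We construct a randomized estimator. Its conditional expectation given $Y$ has the same bias and no larger variance. Draw $\xi\sim\mathcal N(0,I_n)$ independently of $Y$, and set
\[
Y'=Y+\xi/a=X\theta+\eps',\qquad Y''=Y-a\xi=X\theta+\eps''.
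\]
The vectors $\eps'$ and $\eps''$ are independent, with covariances $(1+a^{-2})I_n$ and $(1+a^2)I_n$.

Let $\wt\theta$ minimize $\|Y'-Xu\|$ over $u\in\Theta(s)$, with ties between supports broken in a fixed order. Put $v=\theta-\wt\theta$. Comparing the criterion at $\wt\theta$ and at $\theta$ gives
\[
\tfrac12\|v\|^2\leq\|Xv\|^2\leq2|\langle X^\top\eps',v\rangle|\leq2\sqrt{2s}\,\|X^\top\eps'\|_\infty\|v\| .
\]
The entries of $X^\top\eps'$ are centered Gaussian with variance at most $3/a^2$. Hence $U:=\delta\om\|v\|/\sqrt s$ satisfies $E_\theta[U^m]\leq C_m\zeta^m$ for every $m\geq1$. Define
\[
Z=\wt\theta+X^\top(Y''-X\wt\theta)=\theta+\Delta+X^\top\eps'',\qquad\Delta=(X^\top X-I_d)v .
\]
Let $S$ consist of the supports of $\theta$ and $\wt\theta$ and of the $s$ remaining indices with the largest $|\Delta_j|$, or of all remaining indices if there are fewer. Since $|S|\leq3s$ and $\Delta_S=(X_S^\top X_S-I_{|S|})v_S$,
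\begin{equation}\label{eq.Delta}
\|\Delta_S\|\leq\sqrt s\,U/\om,\qquad\text{and}\qquad\theta_j=0,\ \ |\Delta_j|\leq U/\om\quad\text{for }j\notin S .
\end{equation}

Let $h$ be a minimizer in \eqref{eq.kappa}, let $N,N'$ be independent standard normal variables, and set
\[
\sigma_j^2=(1+a^2)\|X_j\|^2,\qquad T_j(x)=\frac1\om E\big[h\big(\om(x+i\sigma_jN)\big)\big].
\]
The function $T_j$ is real by symmetry, and $|T_j|\leq2\kappa_ke^{\sigma_j^2\om^2/2}$ by \eqref{eq.bern}. As $N'+iN$ is rotation invariant, the mean value property gives $E[T_j(t+\sigma_jN')]=h(\om t)/\om$. Our estimator is
\[
\wh\theta=X^+Y+Q\check\theta,\qquad\check\theta_j=Z_j-T_j(Z_j).
\]

Let $g(t)=t-h(\om t)/\om$, applied to vectors coordinatewise. Then $E_\theta[\check\theta\,|\,Y']=g(\theta+\Delta)$, and therefore
\[
E_\theta[\wh\theta]-\theta=Q\big(g(\theta)-\theta\big)+Q\,E_\theta\big[g(\theta+\Delta)-g(\theta)\big].
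\]
The vector $g(\theta)-\theta$ lies in $\Theta(s)$ and its entries are bounded by $\kappa_k/\om$. So the first term has norm at most $\kappa_k\sqrt{\rho_ss}/\om$. By \eqref{eq.bern} and Taylor's formula, $|g'|\leq1+\kappa_k$ and $|g(t)|\leq\kappa_k\om^{2k}|t|^{2k+1}$. Together with \eqref{eq.Delta}, this gives
\[
\|g(\theta+\Delta)-g(\theta)\|\leq\frac{(1+\kappa_k)\sqrt s\,U+\kappa_k\sqrt d\,U^{2k+1}}\om ,
\]
and the bias bound follows.

The two summands of $\wh\theta$ lie in orthogonal subspaces, so the variance at $\theta$ is at most $\|X^+\|_F^2+E_\theta\|\check\theta-\theta\|^2$. Finally,
\[
\check\theta-\theta=\Delta+X^\top\eps''-(T_j(Z_j))_{j\leq d}.
\]
Here $\|\Delta\|^2\leq2dU^2$ by \eqref{eq.Delta}, and $E\|X^\top\eps''\|^2\leq3d$. The bound on $T_j$ and $\sigma_j^2\leq(1+a^2)(1+\delta)$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
We use the following bound \citep[Theorem II.13]{DaSz}. For an $m\times l$ matrix with independent standard normal entries and $l\leq m$, all singular values lie in $[\sqrt m-\sqrt l-t,\sqrt m+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$. The assumptions imply $\log d\asymp\log n$, and we take $t=3\sqrt{s\log d}=o(\sqrt n)$.

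A union bound over at most $d^{3s}$ sets of columns gives $\delta\lesssim\sqrt{s\log d/n}$. Applying the bound to $\sqrt nX^\top$ and using $\liminf d/n>1$ gives $\|X^+\|_F^2\lesssim n$. Next, the row space of $X$ is uniformly distributed. So for $|S|=s$, the submatrix $\Pi_{SS}$ has the law of
\[
(\Gamma^\top\Gamma)^{-1/2}\,\Gamma_1^\top\Gamma_1\,(\Gamma^\top\Gamma)^{-1/2},
\]
where $\Gamma$ is a standard normal $d\times s$ matrix and $\Gamma_1$ consists of its first $n$ rows. By another union bound, the smallest eigenvalue of every $\Pi_{SS}$ is at least
\[
\Big(\frac{\sqrt n-\sqrt s-t}{\sqrt d+\sqrt s+t}\Big)^2=(1-o(1))\frac nd .
\]
Since $\rho=1-n/d$ is bounded away from zero, $\rho_s\leq(1+o(1))\rho$. All these bounds hold simultaneously with probability tending to one, and we fix designs for which they do.

\emph{Upper bounds.} Fix $\eta\in(0,1]$ and apply Proposition \ref{prop.ub} with $a=(\log d)^{-1/2}$ and $\om=(1+\eta)\kappa_k\sqrt{\rho s}/B$. We have $\om\geq1$ if $C_0$ is large. Uniformly over $s/B^2\leq n^c$,
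\[
\frac ds\,\zeta^{2(2k+1)}\leq\Big(\frac ns\Big)^{\gamma-2k-1+o(1)}n^{c(2k+1)+o(1)}\to0
\]
by the choice of $c$. In particular $\zeta\to0$. For large $n$ the estimator therefore has bias at most $B$, and
\[
\Var^*(B)\leq Cd\exp\big\{(1+o(1))(1+\eta)^2\kappa_k^2\rho s/B^2\big\}.
\]
This proves the upper bound in (i). Letting $\eta\to0$ proves the upper bound in (ii).

\emph{Lower bounds.} With $\lambda=\sqrt{1+\delta}\to1$, the design $X/\lambda$ has columns of norm at most one. An estimator $\wh\theta$ for the design $X$ yields the estimator $\lambda\wh\theta$ for $X/\lambda$, with bias and MAD multiplied by $\lambda$. So Theorems \ref{thm.lb1} and \ref{thm.lb2} apply up to this factor. Moreover, $\lambda B+1\leq3\sqrt d$ in the range considered. The second term in Theorem \ref{thm.lb1} gives (i) for large $C_0$. The first term gives (ii) if $k=1$. If $k\geq2$, then $\gamma>2k-1$, so $(n/s)^{2k-1}=o(d/s)$ and $\rho\to1$. In this case (ii) follows from Theorem \ref{thm.lb2}.
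\end{proof}

\section{Further extensions and limitations}

The order $B^{-2}$ of the exponent is not specific to Gaussian designs. It is correct for every identifiable overparametrized design as $B\to0$.

\begin{prop}
Fix $s$ and a design with $d>n$ such that $\theta\mapsto X\theta$ is injective on $\Theta(s)$. Then $\log\MAD^*(B)\asymp\log\Var^*(B)\asymp B^{-2}$ as $B\to0$, with constants depending on $X$ and $s$.
\end{prop}

\begin{proof}
The lower bound follows from Theorem \ref{thm.lb1} after rescaling $X$. For the upper bound, note that the inverse map $X\theta\mapsto\theta$ is Lipschitz, because there are only finitely many supports. Extend it coordinatewise to a Lipschitz map $f:\Rb^n\to\Rb^d$. Let $K$ be a real even Schwartz function on $\Rb^n$ with integral one whose Fourier transform $\mathcal FK(\xi)=\int K(x)e^{-i\langle\xi,x\rangle}dx$ is supported in the unit ball. For $\om\geq1$ define $L_\om$ by $\mathcal FL_\om(\xi)=\mathcal FK(\xi/\om)e^{\|\xi\|^2/2}$, and put $\wh\theta=(f*L_\om)(Y)$.

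Then $E_\theta[\wh\theta]=\int f(X\theta-x/\om)K(x)\,dx$, so the bias is at most $C/\om$. Integrating by parts in the Fourier inversion formula gives $(1+\|x\|^2)^n|L_\om(x)|\leq C\om^{3n}e^{\om^2/2}$. Hence $f*L_\om$ has Lipschitz constant at most $C\om^{3n}e^{\om^2/2}$, and $\Var(\wh\theta)\leq C\om^{6n}e^{\om^2}$. Take $\om$ to be a large multiple of $1/B$.
\end{proof}

For Gaussian designs, we have not determined the sharp constant in the exponent when $s/B^2=O(\log n)$, when $s/B^2>n^c$, at the transition points $\gamma=3,5,\dots$, or for bounded $s$ with $\gamma>3$. The transitions resemble the staircase found by \cite{GMMM} for the risk of kernel and random feature methods. There the steps belong to particular methods, whereas here they constrain all estimators.

Two features of the setting are essential. First, the bias is conditional on the design. If one also averages over a design with $E[X^\top X]=I_d$, then $X^\top Y$ is unbiased. Second, the bias of the whole vector is measured in the Euclidean norm, as is natural for prediction at a new isotropic covariate. The results are therefore compatible with de-biased Lasso estimators, whose bias can be small in each single coordinate. Theorem \ref{thm.lb1} shows that, for $d/n$ bounded away from one, the squares of these small biases sum to order at least $s$ in the worst case whenever the total variance is $O(d)$.

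\end{document}
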